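\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Fractional Fisher information of sums]{Fractional Fisher information of sums: iterated logarithm, stable limits, and the Blachman-Stam rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z_n$ be the normalized sum of $n$ independent copies of a random vector in $\bbR^d$ with a density, mean zero and identity covariance. The nonlocal Blachman-Stam inequality of Merz and Zacher bounds the fractional Fisher information $i_s(Z_n)$, $s\in(0,1)$, by $n^{1-s}i_s(Z_1)$. We determine how far this can be improved. For every such density, $i_s(Z_n)\ge (K-o(1))(2\log\log n)^{1-s}$ outside a set of integers of logarithmic density zero, with an explicit constant $K=K(d,s)$. Examples show that $K$ is optimal and that the exceptional set is needed. If $i_s(Z_n)$ is finite for some $n$, the order $n^{1-s}$ is attained exactly when an exponential moment exists in some direction. Under the same finiteness assumption, and without moment conditions, we prove that $i_s$ of normalized sums converges to $i_s$ of their weak limit whenever this limit is a nondegenerate stable law. The limiting value is finite if and only if the L\'evy measure charges every open half-space.
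\end{abstract}

\maketitle

\section{Introduction}
\subsection{The classical Fisher information and the central limit theorem}
\noindent Let $X,X_1,X_2,\dots$ be independent random vectors in $\bbR^d$ with a common density $f$, and let $S_n=X_1+\dots+X_n$. We call $f$ \emph{standardized} if $X$ has mean zero and identity covariance, and in that case we put $Z_n=S_n/\sqrt n$. A functional of densities is applied to a random vector by applying it to its density.

The Fisher information $i(f)=\int f|\nabla\log f|^2\dd x$ obeys the Blachman-Stam inequality (BSI) \cite{Blachman,Stam}: for independent $U$ and $V$,
\[
i\big(\sqrt t\,U+\sqrt{1-t}\,V\big)\le t\,i(U)+(1-t)\,i(V),\quad t\in(0,1).
\]
Hence $i(Z_n)\le i(X)$ for all $n$. This control of normalized sums underlies Barron's entropic central limit theorem (CLT) \cite{Barron}. On the real line much more is known. The sequence $i(Z_n)$ is nonincreasing \cite{ABBN}, and it converges to the Gaussian value as soon as one of its terms is finite, see \cite{BCGnormal} and also \cite{JB}. Bobkov, Chistyakov and G\"otze \cite{BCGstable} proved a corresponding convergence theorem for the relative Fisher information and non-extremal stable limits.

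\subsection{Fractional Fisher information of sums}
Fix $s\in(0,1)$, and let $\nu(\mathrm dh)=c(d,s)|h|^{-d-2s}\dd h$ be the jump measure of $-(-\Delta)^s$, normalized by $\int(1-\cos\xi\cdot h)\,\nu(\mathrm dh)=|\xi|^{2s}$. With $\Upsilon(r)=e^r-1-r$, the \emph{fractional Fisher information} is
\begin{equation}\label{defis}
i_s(f)=\int_{\bbR^d}\int_{\bbR^d}f(x)\,\Upsilon\big(\log f(x+h)-\log f(x)\big)\,\nu(\mathrm dh)\dd x\in[0,\infty].
\end{equation}
It is the entropy dissipation of the fractional heat equation. Merz and Zacher \cite[Theorem 5.1]{MZ} proved the nonlocal BSI
\[
i_s\big(\sqrt t\,U+\sqrt{1-t}\,V\big)\le t^s\,i_s(U)+(1-t)^s\,i_s(V)
\]
and proposed it as a tool for a CLT along the lines of \cite{Barron}. The weights now add up to more than one, and induction only gives
\begin{equation}\label{BSIrate}
i_s(S_n/\sqrt n)\le n^{1-s}\,i_s(X).
\end{equation}
We ask how much of the factor $n^{1-s}$ is needed for a given density $f$. Some loss must be expected, because Gaussian densities have $i_s=\infty$, but this observation gives no rate.

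Let us describe the closest earlier work. Fahs and Abou-Faycal \cite{FA} studied the derivative of the entropy under stable noise, which agrees with $i_s$ for regular densities. For $s>\frac12$ they obtained a convolution inequality and an isoperimetric inequality. For standardized $f$, the latter bounds this derivative at $Z_n$ from below by a positive constant. We know of no lower bound that grows with $n$. Toscani \cite{Toscani} proved monotonicity and convergence rates along the stable CLT for a relative fractional Fisher information, see \cite{Multi} for a multivariate version. That functional is quadratic in a fractional score and is different from \eqref{defis}.

\subsection{Main results}
The relevant constant is
\begin{equation}\label{defK}
K=K(d,s):=\frac12\int_{\bbR^d}\min\{1,|h|^2\}\,\nu(\mathrm dh)=\frac{4^s\,\Gamma(\frac d2+s)}{2\,\Gamma(\frac d2)\,\Gamma(2-s)}.
\end{equation}
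As $s\to1$ it tends to $d$, the constant in the Cram\'er-Rao bound $i(Z_n)\ge d$.

The first result, Theorem \ref{ThmLIL}, is a lower bound that holds for every standardized density: there is a set $E$ of integers of logarithmic density zero such that
\begin{equation}\label{LIL}
\liminf_{n\to\infty,\ n\notin E}\ \frac{i_s(Z_n)}{(2\log\log n)^{1-s}}\ge K.
\end{equation}
For the smooth density of Example \ref{ExSharp} the quotient converges to $K$. Thus $K(2\log\log n)^{1-s}$ is asymptotically the smallest multiple of this rate that can replace the right-hand side of \eqref{BSIrate}, even for a single standardized density, and no rate of smaller order can. Example \ref{ExSlow} shows that the divergence may be arbitrarily slow along a subsequence, so $E$ cannot be omitted.

The other results use the finiteness condition
\begin{equation}\tag{F}\label{F}
i_s(S_m)<\infty\quad\text{for some } m.
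\end{equation}
The second result, Theorem \ref{ThmStable}, is a CLT for $i_s$. If \eqref{F} holds and $(S_n-a_n)/b_n$ converges in law to a random vector $Z$ that is not concentrated on an affine hyperplane, then
\begin{equation}\label{CLT}
i_s\big((S_n-a_n)/b_n\big)\to i_s(Z).
\end{equation}
The limit is finite exactly when the L\'evy measure of the stable vector $Z$ charges every open half-space. In that case $i_s(S_n)\sim i_s(Z)\,b_n^{-2s}$, so there is no loss at all relative to scaling. No moments, smoothness or pointwise tail bounds are assumed. Weak convergence is an input here, so we do not obtain an entropic proof of the stable CLT itself.

The third group of results gives the exact growth for standardized densities satisfying \eqref{F}. Theorem \ref{ThmLog} shows that $i_s(Z_n)$ is asymptotic to a logarithmic integral of the density of $Z_n$. For regularly varying tails of comparable weight in all directions, Theorem \ref{ThmRegular} deduces
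\begin{equation}\label{regular}
i_s(Z_n)\sim K\Big(2\log\frac1{n\,\bbP(|X|>\sqrt n)}\Big)^{1-s}.
\end{equation}
Theorem \ref{ThmCramer} identifies $\lim n^{s-1}i_s(Z_n)$ as the $\nu$-integral of the Cram\'er transform of $X$. It follows that \eqref{BSIrate} has the correct order in $n$ if and only if $\bbE e^{\xi\cdot X}<\infty$ for some $\xi\ne0$.

Heuristically, $i_s(Z_n)$ is the $\nu$-average of the logarithmic cost for $Z_n$ to reach a point $x$. This cost is $|x|^2/2$ if all summands share the displacement, and about $-\log(n\bbP(|X|>\sqrt n))$ if one summand makes a big jump. The competition between these two mechanisms is classical, as is the truncation we use to quantify it, see \cite{Nagaev}. Summation against $1/n$ as a source of iterated logarithms is familiar from \cite{Davis}. We also borrow the chaining method for Gaussian lower bounds \cite{FS} and Gnedenko's proof of the local limit theorem \cite[Ch.~4]{IL}. The main difficulty in \eqref{CLT} and \eqref{regular} is that \eqref{F} allows the density to be almost as small as $\exp(-|x|^{2s})$ on large sets, to which $i_s$ is sensitive. We handle this by two recursions in $n$, Lemma \ref{LemLocal} and Proposition \ref{PropW}.

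Section \ref{Sec2} contains the proof of \eqref{LIL}. The two recursions are derived in Section \ref{Sec3}. They are applied to stable limits in Section \ref{Sec4} and to standardized densities in Section \ref{Sec5}. Some standard facts on normalized sums are proved in the appendix.

\section{A lower bound of iterated logarithm type}\label{Sec2}
\noindent We first fix notation. Constants $c,C>0$ may depend on $d$, $s$, $f$ and the norming sequences, but not on $n$ or on the space variables. We write $B_r$ for the ball of radius $r$ about $0$, and $T(r)=\bbP(|X|>r)$. Convolutions are defined at every point by their integrals.

For $a,b>0$ let
\[
\Phi(a,b)=a\,\Upsilon(\log b-\log a)=a\log\frac ab-a+b,
\]
and put $\Phi(0,b)=b$ for $b\ge0$ and $\Phi(a,0)=\infty$ for $a>0$. This function is lower semicontinuous, convex and homogeneous of degree one, and
\begin{equation}\label{Phi}
(\sqrt a-\sqrt b)^2\le\Phi(a,b)\le\frac{(a-b)^2}{b},\qquad \Phi(a,b)\ge a\log\frac1b-1.
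\end{equation}
For integrable $u\ge0$ we set
\[
D_u(h)=\int_{\bbR^d}\Phi\big(u(x),u(x+h)\big)\dd x,\qquad i_s(u)=\int_{\bbR^d}D_u\dd\nu .
\]
This extends \eqref{defis} to densities with zeros. If $u$ is the density of $U$, then $D_u(h)$ is the relative entropy of $U+h$ with respect to $U$, and $i_s(\lambda U+a)=\lambda^{-2s}i_s(U)$ for $\lambda>0$. Jensen's inequality gives $\Phi(\int a,\int b)\le\int\Phi(a,b)$, which is also the inequality behind \cite[Lemma 2.2]{WZ}. In particular,
\begin{equation}\label{sublinear}
D_{u+v}\le D_u+D_v,\qquad D_{u*v}\le\|v\|_1\,D_u .
\end{equation}
Hence $i_s(S_n)$ is nonincreasing in $n$.

In the rest of this section $f$ is standardized, $p_n$ is the density of $Z_n$, and
\[
\varepsilon_n=n\,\bbE\min\{1,|X/\sqrt n|^3\}.
\]

\begin{proposition}\label{PropLower}
Let $f$ be standardized. Suppose that $\lambda_n\to\infty$ and that
\begin{equation}\label{lambdacond}
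nT(\sqrt n)\le e^{-\lambda_n^2/2},\qquad \varepsilon_ne^{\lambda_n}\le1
\end{equation}
for all large $n$. Then $\liminf_{n\to\infty}\lambda_n^{2s-2}\,i_s(Z_n)\ge K$.
\end{proposition}
\begin{proof}
Let $\theta$ be a unit vector and $Y=n^{-1/2}(\theta\cdot X)\mathbf 1_{\{|X|\le\sqrt n\}}$. Since $X$ is centred,
\[
n|\bbE Y|\le\sqrt n\,\bbE\big[|X|\mathbf 1_{\{|X|>\sqrt n\}}\big]\le d,\qquad n\bbE Y^2\le1,\qquad n\bbE|Y|^3\le\varepsilon_n .
\]
For $|y|\le1$ and $t\ge0$ we have $e^{ty}\le1+ty+\frac12t^2y^2+|y|^3e^t$. Therefore $(\bbE e^{tY})^n\le\exp(dt+\frac12t^2+1)$ for $0\le t\le\lambda_n$. The probability that one of $X_1,\dots,X_n$ is affected by the truncation is at most $nT(\sqrt n)$. So Markov's inequality and \eqref{lambdacond} yield
\begin{equation}\label{tail}
\bbP(\theta\cdot Z_n>r)\le2\exp\big(1+dt-\tfrac12t^2\big),\quad\text{where } r>0,\ t=\min\{r,\lambda_n\}.
\end{equation}

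Fix $y\ne0$ and $\delta\in(0,1)$. Put $h=\lambda_ny$, $\theta=y/|y|$ and $H=\{x:\theta\cdot x>(1-\delta)|h|\}$. By Jensen's inequality on $H-h$ and \eqref{Phi},
\[
D_{p_n}(h)\ge\bbP(Z_n+h\in H)\,\log\frac1{\bbP(Z_n\in H)}-1 .
\]
Chebyshev's inequality gives $\bbP(Z_n+h\in H)\ge1-(\delta|h|)^{-2}\to1$. Inserting \eqref{tail} and then letting $\delta\to0$, we find
\[
\liminf_{n\to\infty}\lambda_n^{-2}D_{p_n}(\lambda_ny)\ge\tfrac12\min\{1,|y|^2\}.
\]
By the homogeneity of $\nu$, we have $\lambda_n^{2s-2}i_s(Z_n)=\int\lambda_n^{-2}D_{p_n}(\lambda_ny)\,\nu(\mathrm dy)$. The claim follows from Fatou's lemma and \eqref{defK}.
\end{proof}

\begin{theorem}\label{ThmLIL}
Let $s\in(0,1)$ and let $f$ be a standardized density on $\bbR^d$. Then $i_s(Z_n)\to\infty$, and the following hold.
\begin{itemize}
\item[(i)] There is a set $E\subset\{3,4,\dots\}$ with $\sum_{n\in E}(n\log n)^{-1}<\infty$, and hence of logarithmic density zero, such that
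\[
\liminf_{n\to\infty,\ n\notin E}\ \frac{i_s(Z_n)}{(2\log\log n)^{1-s}}\ge K.
\]
\item[(ii)] If $\bbE|X|^\beta<\infty$ for some $\beta>2$, then
\[
\liminf_{n\to\infty}\frac{i_s(Z_n)}{((\beta-2)\log n)^{1-s}}\ge K.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Since $n\min\{1,|X/\sqrt n|^3\}\le|X|^2$, dominated convergence gives $\varepsilon_n\to0$. Moreover $nT(\sqrt n)\le\varepsilon_n$, so $\lambda_n=(2\log(1/\varepsilon_n))^{1/2}$ satisfies \eqref{lambdacond}. Proposition \ref{PropLower} shows that $i_s(Z_n)\to\infty$. It also gives the inequality in (i) for $E=\{n\ge3:\varepsilon_n>1/\log n\}$. For this set,
\[
\sum_{n\in E}\frac1{n\log n}\le\sum_{n\ge1}\frac{\varepsilon_n}n\le\bbE\int_0^\infty\min\{1,|X|^3t^{-3/2}\}\dd t=3\,\bbE|X|^2=3d .
\]
By Kronecker's lemma, $\sum_{n\in E,\,n\le N}1/n=o(\log N)$.

In (ii) we have $nT(\sqrt n)=o(n^{1-\beta/2})$ and $\varepsilon_n=O(n^{1-\min\{\beta,3\}/2})$. So \eqref{lambdacond} holds with $\lambda_n^2=(\beta-2)\log n$.
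\end{proof}

\section{Estimates for convolution powers}\label{Sec3}
\noindent We now drop the moment conditions. Instead we assume that there are $a_n\in\bbR^d$ and $b_n>0$ such that
\begin{equation}\tag{A}\label{A}
\begin{gathered}
Z_n:=(S_n-a_n)/b_n\ \text{ converges in law to a random vector } Z\\
\text{that is not concentrated on an affine hyperplane.}
\end{gathered}
\end{equation}
Standardized densities are included, with $a_n=0$ and $b_n=\sqrt n$. We use the following classical consequences of \eqref{A}, see \cite{MS,Rvaceva}. The vector $Z$ is stable of some index $\alpha\in(0,2]$ and has a continuous density $g$, and $(b_n)$ is regularly varying of index $1/\alpha$. If $\alpha=2$, the L\'evy measure $\Pi$ of $Z$ vanishes. If $\alpha<2$, then $\Pi\neq0$ is homogeneous of degree $-\alpha$, the function $T$ is regularly varying of index $-\alpha$, and with $\pi_0=\Pi(|x|>1)$,
\begin{equation}\label{DOA}
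nT(b_n)\to\pi_0,\qquad \frac{\bbP(X/r\in\cdot\,)}{T(r)}\to\frac{\Pi}{\pi_0}\ \text{ vaguely on }\bbR^d\setminus\{0\}\text{ as } r\to\infty .
\end{equation}
For the uniform convergence theorem, Potter's bounds and Karamata's theorem on regularly varying functions we refer to \cite[Sec.~1.5]{BGT}.

Let $p_n$ be the density of $Z_n$. For $1\le k\le n$ let $p_{k,n}$ be the density of
\[
Z_{k,n}=\sum_{j=1}^kY_{j,n},\qquad Y_{j,n}=\frac{X_j-a_n/n}{b_n}.
\]
Then $p_{n,n}=p_n$ and $p_{k+l,n}=p_{k,n}*p_{l,n}$. The next lemma is proved in the appendix.

\begin{lemma}\label{LemStandard}
Assume \eqref{A}.
\begin{itemize}
\item[(i)] We have $\tau(R):=\sup_{k\le n}\bbP(|Z_{k,n}|>R)\to0$ as $R\to\infty$, where the supremum is over both $k$ and $n$. The sequence $a_n/(nb_n)$ is bounded. For $n/3\le k\le n$ we have $Z_{k,n}=(b_k/b_n)Z_k+c_{k,n}$, where $b_k/b_n$, $b_n/b_k$ and the vectors $c_{k,n}$ are uniformly bounded.
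\item[(ii)] If \eqref{F} holds, then for large $n$ the functions $p_n$ are $C^1$, with $p_n$ and $\nabla p_n$ uniformly bounded, and $p_n\to g$ uniformly on $\bbR^d$.
\end{itemize}
\end{lemma}

Part (ii) will control the integrand of $i_s(Z_n)$ on compact sets. The first recursion deals with pairs of points that are both far from the origin. If a sum of two blocks is large, then one block is large. This is a rare event, and the shift by $h$ can be assigned to the other block.

\begin{lemma}\label{LemLocal}
Let $n\ge2$, $k=\lfloor n/2\rfloor$, $l=\lceil n/2\rceil$, $R\ge1$ and $h\in\bbR^d$. With an absolute constant $C_0$,
\begin{multline*}
\int_{\{|x|>4R,\ |x+h|>4R\}}\Phi\big(p_n(x),p_n(x+h)\big)\dd x\\
\le C_0\,\tau(R)\big(D_{p_{k,n}}(h)+D_{p_{l,n}}(h)+\min\{1,|h|^2\}\big).
\end{multline*}
\end{lemma}
\begin{proof}
Write $u=p_{k,n}$ and $v=p_{l,n}$. Choose a $1$-Lipschitz function $\chi$ with $\mathbf 1_{B_R}\le\chi\le\mathbf 1_{B_{2R}}$, and set
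\[
w=\tfrac12\big((1-\chi)u\big)*\big((1+\chi)v\big)+\tfrac12\big((1+\chi)u\big)*\big((1-\chi)v\big).
\]
Then $p_n=w+(\chi u)*(\chi v)$, so $p_n=w$ on $\{|x|>4R\}$. By \eqref{sublinear}, the integral in question is at most
\[
D_w(h)\le\tfrac12\tau(R)\big(D_{(1+\chi)u}(h)+D_{(1+\chi)v}(h)\big).
\]
Next, $\Upsilon(r+t)\le C(\Upsilon(r)+t^2)$ for $r\in\bbR$ and $|t|\le1$. Indeed, $\Upsilon(r)$ is comparable to $r^2$ on $[-3,3]$, and $\Upsilon(r+t)/\Upsilon(r)$ is bounded for $|r|\ge2$. We apply this with $t=\log(1+\chi(x+h))-\log(1+\chi(x))$, which satisfies $|t|\le\min\{1,|h|\}$. The result is
\[
D_{(1+\chi)u}(h)\le C\big(D_u(h)+\min\{1,|h|^2\}\big);
\]
at points where $u(x)u(x+h)=0$ the required pointwise bound is immediate. The same holds for $v$.
\end{proof}

Lemma \ref{LemLocal} will be combined with the following fact, which is clear by induction. If $M_n\in[0,\infty]$ is finite for all large $n$, then
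\begin{equation}\label{halving}
M_n\le C+\tfrac14\big(M_{\lfloor n/2\rfloor}+M_{\lceil n/2\rceil}\big)\ \text{ for all large } n\quad\Longrightarrow\quad\limsup_{n\to\infty}M_n<\infty .
\end{equation}

For pairs with one point near the origin and one far away we need lower bounds on $p_n$. For a density $u$ define
\[
W_u(r)=\sup_{|x|\le r}\log^+\frac1{u(x)},\qquad W_n=W_{p_n}.
\]
We call a nondecreasing function $W\ge0$ \emph{admissible} if $\int_1^\infty W(r)r^{-1-2s}\dd r<\infty$. An admissible function satisfies $W(r)\le Cr^{2s}$ for $r\ge1$.

\begin{lemma}\label{LemAdm}
If $u$ is a probability density with $i_s(u)<\infty$, then $W_{u*u}$ is admissible. In particular, under \eqref{F} the function $W_n$ is admissible for every $n\ge2m$.
\end{lemma}
\begin{proof}
Let $V=\log^+(1/u)$. Choose $\delta>0$ and a bounded set $H$ of positive measure on which $u\ge\delta$. For $x\in H$ and $y\in\bbR^d$, \eqref{Phi} gives $\delta V(y)\le1+\Phi(u(x),u(y))$, and $|x-y|\le C(1+|y|)$. Integrating over $x\in H$ and $y\in\bbR^d$, we obtain
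\begin{equation}\label{logint}
\int_{\bbR^d}V(y)(1+|y|)^{-d-2s}\dd y<\infty .
\end{equation}
For $r\ge1$ and $|x|\le r$, Jensen's inequality shows that
\[
(u*u)(x)\ge\int_{B_r}u(y)u(x-y)\dd y\ge|B_1|\exp\Big(-\frac2{|B_r|}\int_{B_{2r}}V\dd y\Big).
\]
Thus $W_{u*u}(r)\le C+Cr^{-d}\int_{B_{2r}}V\dd y$, and admissibility follows from \eqref{logint} by Tonelli's theorem.

Admissibility is preserved under translations and dilations of the density. It is also preserved under convolution with a probability density $v$, since $W_{w*v}(r)\le\log2+W_w(r+r_0)$ if $\int_{B_{r_0}}v\ge\frac12$. This gives the second claim.
\end{proof}

To make this bound uniform in $n$ we use big jumps. For $\gamma\in(0,1)$ we say that \emph{condition} $(\mathrm T_\gamma)$ holds if $T$ is regularly varying of some index $-\beta<0$ and
\[
\liminf_{|x|\to\infty}\frac{\bbP(|X-x|\le\gamma|x|)}{T(|x|)}>0 .
\]
In this case we write
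\[
L_n=\log\frac1{nT(b_n)} .
\]

\begin{lemma}\label{LemJump}
Let $0<\gamma<\gamma'<1$. Assume \eqref{A} and $(\mathrm T_\gamma)$, and let $nT(b_n)$ be bounded. Then there are $R\ge2$ and $c>0$ such that for all large $n$,
\[
\bbP\big(|Z_{k,n}-x|\le\gamma'|x|\big)\ge c\,\frac kn\,e^{-L_n}|x|^{-\beta-1},\qquad 1\le k\le n,\quad|x|\ge R .
\]
\end{lemma}
\begin{proof}
Choose $r_0$ with $\tau(r_0)\le\frac14$ and $|a_n|/(nb_n)\le r_0$ for all $n$. For $j\le k$ consider the events
\[
A_j=\big\{|X_j-b_nx|\le\gamma b_n|x|\big\},\qquad
A_j'=\Big\{\Big|\sum_{i\le k,\,i\ne j}Y_{i,n}\Big|\le r_0\Big\}\cap\bigcap_{i\le k,\,i\ne j}A_i^c .
\]
On $A_i$ we have $|X_i|\ge(1-\gamma)Rb_n$. Since $nT(b_n)$ is bounded and $T$ is regularly varying of negative index, we can fix $R\ge\max\{2,2r_0/(\gamma'-\gamma)\}$ such that $n\bbP(A_i)\le\frac14$ for all large $n$ and all $|x|\ge R$. Then $\bbP(A_j')\ge\frac12$.

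The events $A_j\cap A_j'$ are pairwise disjoint, and on each of them $|Z_{k,n}-x|\le\gamma|x|+2r_0\le\gamma'|x|$. As $A_j$ and $A_j'$ are independent, the probability in the lemma is at least $\frac12k\,\bbP(A_1)\ge ck\,T(b_n|x|)$. Finally, Potter's bounds give $T(b_n|x|)\ge\frac12T(b_n)|x|^{-\beta-1}$ for large $n$.
\end{proof}

In the second recursion, about half of the summands are spent on halving the distance to the target.

\begin{proposition}\label{PropW}
Assume \eqref{A}, \eqref{F} and $(\mathrm T_\gamma)$ for some $\gamma\in(0,1)$, and let $nT(b_n)$ be bounded. Then there are $n_1\ge4m$, $R_0\ge2$, $C>0$ and an admissible function $W_*$ such that for $n\ge n_1$ and $r\ge\rho\ge R_0$,
\begin{equation}\label{Wbound}
W_n(r)\le W_*(r)+\sup_{l\ge n_1}W_l(\rho)+C\,(L_n^++\log r)\log\frac{2r}\rho .
\end{equation}
\end{proposition}
\begin{proof}
By Lemma \ref{LemStandard} (i) there is $A\ge1$ with
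\begin{equation}\label{affine}
W_{p_{l,n}}(r)\le C+W_l(Ar),\qquad r\ge1,\quad n/3\le l\le n .
\end{equation}
Fix $\gamma'\in(\gamma,1)$ and an integer $j$ with $A(\gamma')^j\le\frac12$. For large $n$ put $k=\lfloor n/(2j)\rfloor$ and $l(n)=n-jk$. Then $k\ge n/(3j)$ and $n/2\le l(n)\le2n/3$.

Let $R$ and $r_0$ be as in Lemma \ref{LemJump} and its proof, and let $u$ be any density. We bound $(u*p_{k,n})(x)=\bbE u(x-Z_{k,n})$ from below by restricting the expectation to $\{|Z_{k,n}-x|\le\gamma'|x|\}$ if $|x|\ge R$, and to $\{|Z_{k,n}|\le r_0\}$ if $|x|<R$. This gives
\[
W_{u*p_{k,n}}(r)\le W_u(\gamma'r)+C(L_n^++\log r),\qquad r\ge R_1:=(R+r_0)/\gamma' .
\]
Now $p_n$ is the convolution of $p_{l(n),n}$ with $j$ copies of $p_{k,n}$. We apply the last inequality $j$ times and then use \eqref{affine}. With $R_0=R_1(\gamma')^{-j}$ and a suitable $n_1\ge4m$, we obtain
\begin{equation}\label{step}
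W_n(r)\le W_{l(n)}(r/2)+C(L_n^++\log r),\qquad n\ge n_1,\quad r\ge R_0 .
\end{equation}

Set $W_*=\max\{W_l:n_1/2\le l<n_1\}$, which is admissible by Lemma \ref{LemAdm}. Starting from $(n,r)$, we iterate \eqref{step} as long as the index is at least $n_1$ and the radius exceeds $\rho$. There are at most $\log_2(2r/\rho)\le\log_2r$ steps. The term that remains at the end is bounded by $W_*(r)$ or by $\sup_{l\ge n_1}W_l(\rho)$. By regular variation of $T$ and $(b_n)$, we have $|L_{l(n)}-L_n|\le C$. So every index $l$ that occurs satisfies $L_l^+\le L_n^++C\log r$. Adding up the steps proves \eqref{Wbound}.
\end{proof}

\section{Stable limits of the fractional Fisher information}\label{Sec4}
\noindent The estimates of the previous section lead to the following limit theorem.

\begin{theorem}\label{ThmStable}
Let $s\in(0,1)$ and let $f$ be a probability density on $\bbR^d$ satisfying \eqref{A} and \eqref{F}. Then
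\[
\lim_{n\to\infty}i_s(Z_n)=i_s(Z).
\]
The limit is finite if and only if
\begin{equation}\label{span}
\Pi(\{x:\theta\cdot x>0\})>0\quad\text{for every unit vector }\theta .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{LemStandard} (ii), the lower semicontinuity of $\Phi$ and Fatou's lemma,
\begin{equation}\label{Fatou}
i_s(Z)\le\liminf_{n\to\infty}i_s(Z_n).
\end{equation}

Suppose first that \eqref{span} fails for some $\theta$. The L\'evy-Khintchine formula for real exponents \cite[Theorem 25.17]{Sato}, together with $e^y-1-y\le y^2/2$ for $y\le0$, gives $\log\bbE e^{t\theta\cdot Z}\le C(1+t^2)$ for $t\ge0$. If $Z'$ is an independent copy of $Z$, it follows that $\bbP(\theta\cdot(Z+Z')>r)\le Ce^{-cr^2}$. If $i_s(Z)$ were finite, Lemma \ref{LemAdm} would bound this probability from below by $c\exp(-Cr^{2s})$ for $r\ge1$, a contradiction. So $i_s(Z)=\infty$, and \eqref{Fatou} proves the theorem in this case.

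From now on we assume \eqref{span}, so that $\alpha<2$. We first show that $g>0$. The support of $\Pi$ is a cone which lies in no closed half-space through $0$. Hence every point of $\bbR^d$ is a finite sum of its elements. If $z\ne0$ belongs to this cone, then $\operatorname{supp}Z+z\subset\operatorname{supp}Z$. To see this, split off from $Z$ the independent compound Poisson part formed by the jumps larger than $|z|/2$. Thus $\operatorname{supp}Z=\bbR^d$, and the open set $\{g>0\}$ is dense. This implies $g*g>0$ everywhere, and $g>0$ follows by stability.

Next we verify $(\mathrm T_\gamma)$ for some $\gamma$. By \eqref{span} and compactness there is $\kappa\in(0,1)$ such that for each unit vector $\theta$ some unit vector $z\in\operatorname{supp}\Pi$ satisfies $\theta\cdot z\ge\kappa$. Then $\kappa z\in\operatorname{supp}\Pi$ and $|\kappa z-\theta|^2\le1-\kappa^2$. Fix $\gamma\in(\sqrt{1-\kappa^2},1)$. If $|x_j|\to\infty$ and $x_j/|x_j|\to\theta$, the balls of radius $\gamma$ about $x_j/|x_j|$ eventually contain a fixed neighbourhood of $\kappa z$. So \eqref{DOA} implies $(\mathrm T_\gamma)$. It also shows that $L_n$ is bounded.

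By Lemma \ref{LemStandard} (ii), Lemma \ref{LemAdm} and $g>0$, the supremum in \eqref{Wbound} is finite for $\rho=R_0$. Hence
\begin{equation}\label{majorant}
W_n(r)\le W_*(r)+C\log^2r,\qquad n\ge n_1,\quad r\ge R_0 .
\end{equation}
For $R\ge R_0$ we split
\[
i_s(Z_n)=c(d,s)\iint\frac{\Phi(p_n(x),p_n(y))}{|x-y|^{d+2s}}\dd y\dd x=I_n(R)+J_n(R),
\]
where $I_n(R)$ is the integral over $\{\min\{|x|,|y|\}\le4R\}$. We claim that for large $n$ the integrand of $I_n(R)$ has an integrable majorant that does not depend on $n$. Let $r=\max\{|x|,|y|\}$. If $r\le4R+1$, then $\Phi(p_n(x),p_n(y))\le C_R|x-y|^2$ by \eqref{Phi} and Lemma \ref{LemStandard} (ii). If $r>4R+1$, then $|x-y|\ge r/(4R+1)$, and $\Phi(p_n(x),p_n(y))\le C(1+W_n(r))$ because $p_n$ is uniformly bounded. The claim now follows from \eqref{majorant}. By dominated convergence, $I_n(R)$ tends to a finite limit, which is at most $i_s(Z)$.

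We integrate the inequality of Lemma \ref{LemLocal} against $\nu$. Lemma \ref{LemStandard} (i) gives $i_s(Z_{k,n})\le Ci_s(Z_k)$ for $k\ge n/3$, so
\[
J_n(R)\le C_1\tau(R)\big(1+i_s(Z_{\lfloor n/2\rfloor})+i_s(Z_{\lceil n/2\rceil})\big),
\]
with $C_1$ independent of $R$ and $n$. First choose $R$ with $C_1\tau(R)\le\frac14$. Since $i_s(Z_n)<\infty$ for $n\ge m$, \eqref{halving} shows that $M:=\limsup_ni_s(Z_n)$ is finite. For arbitrary $R\ge R_0$ we then have $M\le i_s(Z)+C_1\tau(R)(1+2M)$. Letting $R\to\infty$ and recalling \eqref{Fatou}, we conclude that $i_s(Z_n)\to i_s(Z)<\infty$.
\end{proof}

\begin{remark}
No relation between $\alpha$ and $s$ is required. For $d=1$, condition \eqref{span} says that $Z$ is neither Gaussian nor totally skewed. The Gaussian case, which is included in the convergence theorems of \cite{BCGnormal,BCGstable}, is therefore a case of divergence for $i_s$.
\end{remark}

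\section{Exact growth under finite variance}\label{Sec5}
\noindent Throughout this section $f$ is standardized and satisfies \eqref{F}. We fix $n_0\ge2m$ such that the bounds of Lemma \ref{LemStandard} (ii) hold for $n\ge n_0$, and we put
\[
V_n(x)=\log^+\frac1{p_n(x)},\qquad \Lambda_n=\int_{|x|>1}V_n\dd\nu .
\]
By Lemma \ref{LemAdm}, $\Lambda_n$ is finite for $n\ge n_0$.

\begin{lemma}\label{LemChain}
The following estimates hold.
\begin{itemize}
\item[(i)] $V_n(x)\le C(1+|x|^2)$ for all $x\in\bbR^d$ and $n\ge n_0$.
\item[(ii)] There is an admissible $\widetilde W$ with $V_n(\sqrt n\,y)\le n\widetilde W(|y|)$ for $|y|\ge1$ and $n\ge n_0$.
\item[(iii)] If $|x_n|\to\infty$ and $|x_n|^2/n\to0$, then $\limsup_nV_n(x_n)/|x_n|^2\le\frac12$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $1\le j\le n$ and $q=n/j$, and write $n=k_1+\dots+k_j$ with $k_i\in\{\lfloor q\rfloor,\lceil q\rceil\}$. With $y_0=0$ and $y_j=\sqrt n\,x$,
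\[
p_n(x)=n^{d/2}\int\prod_{i=1}^jk_i^{-d/2}\,p_{k_i}\Big(\frac{y_i-y_{i-1}}{\sqrt{k_i}}\Big)\dd y_1\cdots\mathrm dy_{j-1}.
\]
We restrict $y_i$ to the ball of radius $\sqrt q$ about $iy_j/j$. Then $|y_i-y_{i-1}|\le\sqrt q\,(2+|x|/\sqrt j)$. Since $k_i\le2q$ and $q\le n$, we obtain, with $C_d$ depending only on $d$,
\begin{equation}\label{chain}
V_n(x)\le j\Big(C_d+\max_{k\in\{\lfloor q\rfloor,\lceil q\rceil\}}W_k\big(\sqrt{q/k}\,(2+|x|/\sqrt j)\big)\Big).
\end{equation}
Note that $q/k\le2$. Also, $\sup_{k\ge n_0}W_k(r)<\infty$ for each $r$, by Lemmas \ref{LemStandard} (ii) and \ref{LemAdm}.

Let $j_0=\lfloor n/n_0\rfloor$. If $|x|^2\le j_0$, the choice $j=\max\{1,\lceil|x|^2\rceil\}$ gives (i). For $j=j_0$ we have $n_0\le q<2n_0$, so for all $x$,
\[
V_n(x)\le j_0\big(C_d+\overline W(3+2|x|/\sqrt{j_0})\big),\qquad\overline W:=\max_{n_0\le k\le2n_0}W_k .
\]
Since $\overline W$ is admissible, this proves (ii). Since $\overline W(r)\le Cr^2$ for $r\ge1$, it also proves (i) for $|x|^2>j_0$.

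For (iii), fix $M\ge1$ and take $j=\lceil|x_n|^2/M^2\rceil$. Then $q\to\infty$ and $q/k\to1$, and $p_k$ converges uniformly to the standard Gaussian density. By \eqref{chain},
\[
\limsup_{n\to\infty}\frac{V_n(x_n)}{|x_n|^2}\le\frac{C_d+\frac d2\log(2\pi)+\frac12(M+2)^2}{M^2}.
\]
It remains to let $M\to\infty$.
\end{proof}

The next theorem shows that, to leading order, $i_s(Z_n)$ depends only on how small $p_n$ is far from the origin.

\begin{theorem}\label{ThmLog}
Let $s\in(0,1)$ and let $f$ be standardized and satisfy \eqref{F}. Then $i_s(Z_n)/\Lambda_n\to1$.
\end{theorem}
\begin{proof}
Let $n\ge n_0$. We have $|\log p_n+V_n|\le C$, and $\bbE V_n(Z_n)\le C$ by Lemma \ref{LemChain} (i). From $D_{p_n}(h)=\bbE[\log p_n(Z_n)-\log p_n(Z_n+h)]$ we infer
\begin{equation}\label{DV}
\big|D_{p_n}(h)-\bbE V_n(Z_n+h)\big|\le C,\qquad D_{p_n}(h)\le C(1+|h|^2).
\end{equation}

We begin with $M_n=\int_{|h|\le1}D_{p_n}\dd\nu$, which is finite by \eqref{F}. For $|x|\le4R+1$ and $|h|\le1$, we have $\Phi(p_n(x),p_n(x+h))\le C_R|h|^2$ by \eqref{Phi} and Lemmas \ref{LemStandard} (ii) and \ref{LemChain} (i). The remaining $x$ are covered by Lemma \ref{LemLocal}. For $\max\{n_0,n/3\}\le k\le n$, scaling and \eqref{DV} give
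\[
\int_{|h|\le1}D_{p_{k,n}}\dd\nu\le3\int_{|h|\le2}D_{p_k}\dd\nu\le3M_k+C .
\]
Thus $M_n\le C_R+3C_0\tau(R)(M_{\lfloor n/2\rfloor}+M_{\lceil n/2\rceil})$ for $n\ge2n_0$. Taking $R$ large, we see from \eqref{halving} that $M_n=O(1)$. Together with \eqref{DV}, this yields
\[
i_s(Z_n)=\bbE G_n(Z_n)+O(1),\qquad G_n(z)=c(d,s)\int_{|x-z|>1}\frac{V_n(x)}{|x-z|^{d+2s}}\dd x .
\]

We compare $G_n(z)$ with $G_n(0)=\Lambda_n$. Let $\delta\in(0,\frac12)$ and $\rho=(1+|z|)/\delta$. For $|x|>\rho$ we have $|x-z|>1$ and $1-\delta\le|x-z|/|x|\le1+\delta$. For $|x|\le\rho$ we have $V_n(x)\le C\rho^2$, so this region contributes at most $C\rho^2$ to each of $G_n(z)$ and $G_n(0)$. Therefore
\[
|G_n(z)-\Lambda_n|\le C\delta\Lambda_n+C\delta^{-2}(1+|z|)^2,
\]
with $C$ independent of $\delta$. As $\bbE|Z_n|^2=d$, we get $|i_s(Z_n)-\Lambda_n|\le C\delta\Lambda_n+C\delta^{-2}$. By Theorem \ref{ThmLIL} this forces $\Lambda_n\to\infty$. We divide by $\Lambda_n$ and let first $n\to\infty$ and then $\delta\to0$.
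\end{proof}

For heavy tails the logarithmic integral can be evaluated.

\begin{theorem}\label{ThmRegular}
Let $s\in(0,1)$ and let $f$ be standardized and satisfy \eqref{F}. Suppose that $(\mathrm T_\gamma)$ holds for every $\gamma\in(0,1)$. Then
\[
\lim_{n\to\infty}\frac{i_s(Z_n)}{(2L_n)^{1-s}}=K,\qquad L_n=\log\frac1{n\,\bbP(|X|>\sqrt n)} .
\]
\end{theorem}
\begin{proof}
Finite variance implies $\beta\ge2$ and $L_n\to\infty$, and regular variation implies $L_n=O(\log n)$. Put $\lambda_n=\sqrt{2L_n}$. If $\beta>2$, then $\varepsilon_n=O(n^{-c})$ for some $c>0$. If $\beta=2$, Karamata's theorem gives
\[
\varepsilon_n=3n^{-1/2}\int_0^{\sqrt n}r^2T(r)\dd r\sim3nT(\sqrt n)=3e^{-\lambda_n^2/2}.
\]
In both cases \eqref{lambdacond} holds, and Proposition \ref{PropLower} provides the lower bound.

For the upper bound we first show that for each $y\ne0$,
\begin{equation}\label{pointwise}
\limsup_{n\to\infty}\lambda_n^{-2}V_n(\lambda_ny)\le\tfrac12\min\{1,|y|^2\}.
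\end{equation}
The bound $\frac12|y|^2$ is Lemma \ref{LemChain} (iii). Let $\eta\in(0,1)$ and $k=\lfloor n/2\rfloor$. We restrict the expectation in $p_n(x)=\bbE\,p_{n-k,n}(x-Z_{k,n})$ to $\{|Z_{k,n}-x|\le\eta|x|\}$. For large $|x|$ and $n$, Lemma \ref{LemJump} with $\gamma'=\eta$ and Lemma \ref{LemChain} (i) give
\[
V_n(x)\le L_n+(\beta+1)\log|x|+C_\eta+C\eta^2|x|^2,
\]
with $C$ independent of $\eta$. So the left-hand side of \eqref{pointwise} is at most $\frac12+C\eta^2|y|^2$, and $\eta\to0$ proves \eqref{pointwise}.

With $W_*$ from Proposition \ref{PropW}, define
\[
U_n(y)=\lambda_n^{-2}\big(V_n(\lambda_ny)-W_*(\lambda_n|y|)\big)^+\,\mathbf 1_{\{\lambda_n|y|>1\}} .
\]
For $|y|\le1$, Lemma \ref{LemChain} (i) gives $U_n(y)\le C|y|^2$. For $|y|>1$ and large $n$ we apply \eqref{Wbound} with $\rho=\lambda_n$ and $r=\lambda_n|y|$. The supremum there is at most $C\lambda_n^2$ by Lemmas \ref{LemChain} (i) and \ref{LemAdm}, and we obtain $U_n(y)\le C\log^2(2|y|)$. So the $U_n$ have a common $\nu$-integrable majorant, and \eqref{pointwise} implies $\limsup_n\int U_n\dd\nu\le K$. Since $W_*$ is admissible,
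\[
\Lambda_n\le\lambda_n^{2-2s}\int U_n\dd\nu+O(1).
\]
The upper bound now follows from Theorem \ref{ThmLog}.
\end{proof}

The following two examples show that Theorem \ref{ThmLIL} is optimal.

\begin{example}[The constant $K$]\label{ExSharp}
Let $\beta\ge2$ and $\sigma(x)=(16+a|x|^2)^{1/2}$, and set
\[
f(x)=\frac{c}{\sigma(x)^{d+\beta}\,\log\sigma(x)\,(\log\log\sigma(x))^2}.
\]
Then $\int|x|^\beta f\dd x<\infty$, and we choose $a,c>0$ so that $f$ is a standardized density. We have $|\log f(x+h)-\log f(x)|\le C\log(1+|h|)$. Hence $D_f(h)\le C|h|^2$ for $|h|\le1$ and $D_f(h)\le C\log(1+|h|)$ for all $h$, so that $i_s(f)<\infty$ for every $s\in(0,1)$.

Since $f$ is radial and regularly varying, $(\mathrm T_\gamma)$ holds for every $\gamma$, and $T(r)\sim c'r^{-\beta}(\log r)^{-1}(\log\log r)^{-2}$. Theorem \ref{ThmRegular} gives
\[
i_s(Z_n)\sim\begin{cases}K\,(2\log\log n)^{1-s},&\beta=2,\\ K\,((\beta-2)\log n)^{1-s},&\beta>2.\end{cases}
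\]
Thus equality can occur in both parts of Theorem \ref{ThmLIL}, for all $d$ and $s$.
\end{example}

\begin{example}[The exceptional set]\label{ExSlow}
Given any sequence $\omega_n\to\infty$, we construct a standardized $f$ with $i_s(f)<\infty$ and $\liminf_ni_s(Z_n)/\omega_n=0$.

The Student density $\phi(x)=c(1+|x|^2)^{-(d+3)/2}$ is standardized, and $i_s(\phi)<\infty$ as in Example \ref{ExSharp}. Write $\phi_t(x)=t^{-d/2}\phi(x/\sqrt t)$. Choose increasing positive integers $N_j$ with $\omega_{N_j}\ge j^2$, and put
\[
w_j=\frac{2^{-j-1}}{N_j}\ \ (j\ge1),\qquad w_0=1-\sum_{j\ge1}w_j,\qquad f=w_0\,\phi_{1/(2w_0)}+\sum_{j\ge1}w_j\,\phi_{N_j}.
\]
Then $f$ is standardized, and $i_s(f)\le2\,i_s(\phi)$ by Jensen's inequality and scaling.

Let $n=N_j$. With probability $nw_j(1-w_j)^{n-1}\ge2^{-j-2}$, exactly one of the $n$ summands is drawn from the component $\phi_n$. Given this event, that summand contributes to $Z_n$ a vector with density $\phi$. The others contribute an independent centred vector with second moment at most $2d$, which has norm at most $2\sqrt d$ with probability at least $\frac12$. Hence $p_n(x)\ge c\,2^{-j}(1+|x|)^{-d-3}$ and $\Lambda_n\le Cj$. By Theorem \ref{ThmLog}, $i_s(Z_{N_j})/\omega_{N_j}\to0$.
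\end{example}

We finally determine when the order $n^{1-s}$ in \eqref{BSIrate} is attained. Let
\[
\mathcal I(y)=\sup_{\xi\in\bbR^d}\big(\xi\cdot y-\log\bbE e^{\xi\cdot X}\big)
\]
be the Cram\'er transform of $X$.

\begin{theorem}\label{ThmCramer}
Let $s\in(0,1)$ and let $f$ be standardized and satisfy \eqref{F}. Then
\[
\lim_{n\to\infty}\frac{i_s(Z_n)}{n^{1-s}}=\inf_{n\ge1}\frac{i_s(Z_n)}{n^{1-s}}=\int_{\bbR^d}\mathcal I\dd\nu<\infty .
\]
This number is positive if and only if $\bbE e^{\xi\cdot X}<\infty$ for some $\xi\ne0$.
\end{theorem}
\begin{proof}
The quantity $D_{p_n}(\sqrt n\,y)$ is the relative entropy of $S_n+ny$ with respect to $S_n$. By the Gibbs variational inequality it is at least $\bbE[\xi\cdot(S_n+ny)]-\log\bbE e^{\xi\cdot S_n}$ for each $\xi$, and hence at least $n\mathcal I(y)$. So for every $n$,
\[
i_s(Z_n)=n^{-s}\int D_{p_n}(\sqrt n\,y)\,\nu(\mathrm dy)\ge n^{1-s}\int\mathcal I\dd\nu .
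\]
In particular, the last integral is finite by \eqref{F}.

For the upper bound, fix $y$ and $\delta\in(0,1)$, and put $l=\lceil\delta n\rceil$ and $k=n-l$. The lower bound in Cram\'er's theorem needs no exponential moments \cite[Corollary 6.1.6]{DZ}. It states that
\[
\liminf_{k\to\infty}\frac1k\log\bbP(|S_k-ky|<\delta k)\ge-\mathcal I(y).
\]
On this event $|ny-S_k|\le l(1+|y|)$. By Lemma \ref{LemChain} (i), for large $n$,
\[
p_n(\sqrt n\,y)=\Big(\frac nl\Big)^{d/2}\bbE\,p_l\Big(\frac{ny-S_k}{\sqrt l}\Big)\ge\bbP(|S_k-ky|<\delta k)\,e^{-Cl(1+|y|)^2}.
\]
Letting $n\to\infty$ and then $\delta\to0$, we find $\limsup_nn^{-1}V_n(\sqrt n\,y)\le\mathcal I(y)$. Parts (i) and (ii) of Lemma \ref{LemChain} provide an integrable majorant in
\[
n^{s-1}\Lambda_n=\int_{|y|>n^{-1/2}}n^{-1}V_n(\sqrt n\,y)\,\nu(\mathrm dy).
\]
Thus $\limsup_nn^{s-1}\Lambda_n\le\int\mathcal I\dd\nu$, and Theorem \ref{ThmLog} gives the formula.

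If $\bbE e^{\xi\cdot X}=\infty$ for all $\xi\ne0$, then $\mathcal I\equiv0$. Otherwise $\mathcal I(y)\ge\xi\cdot y-C$ for some $\xi\ne0$, so the nonnegative function $\mathcal I$ is positive on a half-space.
\end{proof}

\begin{remark}
For $s>\frac12$ the positive case occurs. For instance, the standardized density $f(x)=ce^{-a|x|}$ satisfies $D_f(h)\le C\min\{|h|,|h|^2\}$, and so $i_s(f)<\infty$. For $s\le\frac12$ it does not occur, because then $(\xi\cdot y-C)^+$ is not $\nu$-integrable for $\xi\ne0$.
\end{remark}

\section{Appendix}
\subsection{Proof of Lemma \ref{LemStandard} (i)}
Let $\varphi_n$ be the characteristic function of $Y_{1,n}$, and let $e^\psi$ be that of $Z$, with $\psi$ continuous and $\psi(0)=0$. Since $\varphi_n^n\to e^\psi$ locally uniformly, the continuous logarithms satisfy $n\log\varphi_n\to\psi$ on every ball. If $n\to\infty$ and $k/n\to t\in[0,1]$, then $\varphi_n^k\to e^{t\psi}$, so $Z_{k,n}$ converges in law. Hence the family of all $Z_{k,n}$ is tight, that is, $\tau(R)\to0$.

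As $Z_{1,n}=X_1/b_n-a_n/(nb_n)$ and $b_n\to\infty$, the sequence $a_n/(nb_n)$ is bounded. For $n/3\le k\le n$, the ratios $b_k/b_n$ and $b_n/b_k$ are bounded by regular variation. The deterministic vectors $c_{k,n}=Z_{k,n}-(b_k/b_n)Z_k$ are differences of members of two tight families, so they are bounded too. \qed

\subsection{Proof of Lemma \ref{LemStandard} (ii)}
We denote the characteristic function of a density $u$ by $\hat u$. By the Cauchy-Schwarz inequality and \eqref{Phi},
\[
|e^{i\xi\cdot h}-1|^2\,|\hat u(\xi)|^2\le\|u(\cdot+h)-u\|_1^2\le4D_u(h).
\]
Integration against $\nu$ gives $|\xi|^{2s}|\hat u(\xi)|^2\le2\,i_s(u)$. So \eqref{F} implies that $(1+|\xi|)|\hat f(\xi)|^N$ is integrable for some integer $N$. In particular, $p_n$ is continuous for $n>N$.

On the annulus $1\le|\zeta|\le2$ we have $|\hat f(\zeta/b_k)|^k\to|\hat g(\zeta)|<1$ uniformly. Choose $k_0\ge2$ and $c>0$ such that, for $k\ge k_0$, we have $|\hat f(\zeta/b_k)|^k\le e^{-c}$ on this annulus and $b_k\le2b_{k-1}$. Let $n\ge k_0$ and $1\le|\xi|\le b_n/b_{k_0}$, and let $k\in[k_0,n]$ be minimal with $|\xi|b_k/b_n\ge1$. Then $|\xi|b_k/b_n\le2$, and Potter's bounds give $|\xi|\le C(n/k)^{2/\alpha}$. It follows that
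\[
|\hat p_n(\xi)|=|\hat f(\xi/b_n)|^n\le e^{-cn/k}\le\exp(-c'|\xi|^{\alpha/2}).
\]
In the limit, $|\hat g|$ obeys the same bound for $|\xi|\ge1$. Furthermore, $\vartheta:=\sup\{|\hat f(\zeta)|:|\zeta|\ge1/b_{k_0}\}<1$, so
\[
\int_{|\xi|>b_n/b_{k_0}}(1+|\xi|)\,|\hat p_n(\xi)|\dd\xi\le Cb_n^{d+1}\vartheta^{\,n-N}\to0 .
\]
By dominated convergence, $\int(1+|\xi|)\,|\hat p_n-\hat g|\dd\xi\to0$. Fourier inversion now shows that $p_n\to g$ and $\nabla p_n\to\nabla g$ uniformly, with bounded limits. \qed

\end{document}
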